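# Interference Graphs That Guarantee Equilibrium in Spatial Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spatial congestion game, each user on an undirected interference graph selects one of $R$ channels. Its payoff is a user-specific, non-increasing function of the number of neighbors on that channel. A pure strategy Nash equilibrium (NE) is known to exist when $R=2$, and for every $R$ on complete graphs, trees and loops. We prove that a graph guarantees an NE if and only if each of its blocks does. We then prove existence, for every $R$, on necklaces (loops whose edges are enlarged to cliques) and on cliques with one arbitrarily attached node. These results give exact characterizations. For $R\ge4$, all subgraphs of a graph guarantee an NE if and only if the graph has neither $K_{2,3}$ nor the $2\times3$ grid as a minor, and a triangle-free graph guarantees an NE if and only if it is a cactus. For $R\ge12$, a diamond-free graph guarantees an NE if and only if each block is complete or a necklace.

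## I. Introduction

This paper asks which interference graphs guarantee that selfish wireless users have a stable assignment of channels. We work with the *spatial congestion game* (SCG) of Ahmad, Tekin, Liu, Southwell and Huang [1]. It extends the congestion games of Rosenthal [2] by letting a user be congested only by its neighbors in a graph.

The central theorem of [1] shows that with two channels, selfish updates reach a pure strategy Nash equilibrium (NE) on every graph. With more channels an NE need not exist [3], and the graph begins to matter. To our knowledge, existence for arbitrary non-increasing payoffs was known only on complete graphs [4], trees and loops [1], and the graphs obtained from these by repeatedly attaching leaves [1]. This does not cover two triangles sharing a node.

Our findings are listed below. They concern undirected, unweighted graphs, one channel per user, and user-specific non-increasing payoffs. The graph terms are defined in Section III.

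1. A graph guarantees an NE if and only if each of its blocks does (Theorem 1).
2. An NE exists whenever each block is a necklace, is a near-clique, or has at most two channels available to its users in total (Theorem 4). This contains the existence results for two channels, complete graphs, trees and loops.
3. For $R\ge4$ channels, a triangle-free graph guarantees an NE if and only if it is a cactus (Theorem 5).
4. For $R\ge4$, every subgraph of $G$ guarantees an NE if and only if $G$ has neither $K_{2,3}$ nor the $2\times 3$ grid as a minor. With "every minor" in place of "every subgraph", this holds for $R\ge3$ (Theorem 6).
5. For $R\ge12$, a 2-connected graph with a plain hole guarantees an NE if and only if it is a necklace. This classifies all diamond-free graphs (Theorem 7).

We do not classify all graphs. Section VI describes what remains open.

Related work mostly varies the payoffs or the form of the interference. Bilò et al. [5] studied graphical congestion games with common linear costs. Southwell, Huang and Shou [6] extended the two-channel and tree theorems to weighted edges. Special payoffs arising from quality of service and from spectrum access were treated in [7] and [8].

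Section II reviews the results we build on, and Section III fixes the model. Section IV proves the existence theorems, and Section V proves the converses. Sections VI and VII contain a discussion and the conclusion.

## II. A Review of Spatial Congestion Games

A game has the *finite improvement property* (FIP) if every sequence of strictly improving unilateral moves is finite. A game with the FIP has an NE. The following is the only game-theoretic result that we use without proof.

**Proposition 1** ([1, Theorem 1]). *An SCG on an undirected graph with two channels and user-specific non-increasing payoffs has the FIP.*

With three channels and user-specific payoffs, the FIP can fail on a complete graph, as Milchtaich showed [4]. (The FIP statement for complete graphs in [1] therefore needs payoffs that are not user-specific.) It can fail even on a single edge, as recalled in Appendix B. So the part of Proposition 1 that conditions on the graph can extend is the existence of an NE.

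Several of our arguments start from earlier ideas:

- Absorbing part of a network into one user's payoff was done for a single leaf in [1].
- Sweeping around a loop with each user's first and second choices also comes from [1].
- The insertion argument in Lemma 3 is Milchtaich's [4].
- The bidding process in Theorem 3 adapts deferred acceptance [9]. Our removal of cycles of displacements resembles the elimination of rotations in stable matching [10].

A game with five users, three channels and no NE appears in [3], so we claim no novelty for the five-user case of Lemma 6.

## III. Problem Formulation

The users are the nodes of a finite simple graph $G$, and $\mathcal R$ is a set of $R$ channels. User $i$ selects $\sigma_i$ from a nonempty set $\Sigma_i\subseteq\mathcal R$. Let $n_r^i(\sigma)$ be the number of neighbors of $i$ on channel $r$. On channel $r$, user $i$ receives $g_r^i(n_r^i(\sigma)+1)$, where $g_r^i$ is a non-increasing function on the positive integers. A user is *stable* if no other available channel pays it more. An NE is a profile in which all users are stable.

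**Definition 1.** The graph $G$ is *safe* for the sets $(\Sigma_i)$ if an NE exists for every choice of payoffs. It is *$R$-safe* if this holds when every $\Sigma_i=\mathcal R$.

An unavailable channel can be modeled by a very low constant payoff, so an $R$-safe graph is safe for all sets $\Sigma_i\subseteq\mathcal R$. In existence proofs we may assume that the finitely many relevant payoff values of each user are distinct. Indeed, a small perturbation breaks the ties and preserves monotonicity and all strict inequalities.

We write $[P]$ for the indicator of a statement $P$, and $e_r$ for the unit vector of channel $r$. Vectors are compared coordinatewise. We use the following graph terms.

- A *block* is a maximal 2-connected subgraph, a bridge, or an isolated node. A *cactus* is a graph whose 2-connected blocks are loops (cycles).
- A *near-clique* is a graph in which all nodes but at most one are pairwise adjacent.
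- A *necklace* consists of a loop $v_1,\dots,v_n$, $n\ge3$, and disjoint, possibly empty sets $W_1,\dots,W_n$ of further nodes. Each $W_i\cup\{v_i,v_{i+1}\}$ is a clique, with indices modulo $n$, and there are no other edges.
- A *theta* is a union of three internally disjoint paths between two nodes. The *domino*, or $2\times3$ grid, is the theta with path lengths $1,3,3$.
- A graph is *diamond-free* if it has no induced $K_4$ minus an edge.
- A *hole* is an induced cycle $C$ of length at least four. It is *plain* if there is no outside node whose neighbors on $C$ induce a three-node path or a four-cycle.

## IV. Existence of a Pure Strategy Nash Equilibrium

### A. Reduction to Blocks

The sets $\Sigma_i$ are fixed in this subsection.

**Lemma 1.** *Every induced subgraph of a safe graph is safe.*

*Proof.* Take a game on the induced subgraph. Give each outside user payoff $1$ on one designated channel and $0$ on the others. If an inside user $i$ has $c_r^i$ outside neighbors designated to $r$, replace $g_r^i(k)$ by $g_r^i(\max\{1,k-c_r^i\})$. Any NE of the new game restricts to an NE of the original game. ∎

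The next lemma shows that an entire safe network acts on one of its users like a fixed background load. Fix a user $v$ and the payoffs of everyone else. A *reply to $r$* is a profile with $\sigma_v=r$ in which all users other than $v$ are stable. Write $n(\sigma)=(n_r^v(\sigma))_{r\in\Sigma_v}$.

**Lemma 2 (Background load).** *If the graph is safe, there is a nonnegative integer vector $M$ such that every $r\in\Sigma_v$ has a reply $\sigma$ with $n(\sigma)\ge M$ and $n_r(\sigma)=M_r$.*

*Proof.* Suppose that every $M$ has a channel $r(M)$ with no such reply. Let $d$ be the degree of $v$. Put $M^0=0$, and for $j=1,\dots,d+1$ put
$$r_j=r(M^{j-1}),\qquad M^j=M^{j-1}+e_{r_j}.$$
Set $g^v_{r_j}(M^j_{r_j})=-j$ for each $j$, and set all other payoff values of $v$ to $-(d+2)$. These functions are non-increasing, so the game has an NE $\sigma$.

The coordinates of $n(\sigma)$ sum to at most $d$. Hence there is a first $j$ with $n(\sigma)\not\ge M^j$. For this $j$ we have $n(\sigma)\ge M^{j-1}$, with equality at $r_j$. Channel $r_j$ pays $v$ exactly $-j$. Any other channel $s$ pays less, because $n_s(\sigma)+1>M^j_s$. Thus $\sigma$ is a reply to $r_j$, contradicting the choice of $r(M^{j-1})$. ∎

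**Theorem 1.** *For any sets $(\Sigma_i)$, a graph is safe if and only if all its blocks are safe.*

*Proof.* Necessity follows from Lemma 1. For sufficiency, treat components separately and use induction on the number of blocks. It is enough to show that $H\cup H'$ is safe when $H$ and $H'$ are safe and share exactly one node $v$.

Apply Lemma 2 to $v$ in $H$, obtaining $M$. In $H'$, give $v$ the payoffs $k\mapsto g_r^v(M_r+k)$ and take an NE. Let $r$ be the channel of $v$ in this NE. On $H$, use the reply to $r$ given by Lemma 2.

All users other than $v$ are stable. User $v$ receives the same payoff as in the modified game on $H'$, and each of its deviations pays at most what it pays there. So $v$ is stable too. ∎

### B. Existence of NE on a Necklace

We first describe how a clique $W$, possibly empty, responds to *guests*. A guest is a node adjacent to all of $W$ whose channel is held fixed. The *load* of a channel counts both the members of $W$ and the guests on it. In this subsection and the next, every $\Sigma_i=\mathcal R$.

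**Lemma 3 (Two guests).** *For any payoffs on $W$, there are a nonnegative integer vector $M$ and a map $f:\mathcal R\to\mathcal R$ with the following property. For two guests on any channels $r,s$, there is a profile in which all of $W$ is stable and the load $T_c$ of each channel $c$ satisfies*
$$M_c+[f(c)\in\{f(r),f(s)\}]\ \le\ T_c\ \le\ M_c+1+[f(r)=f(s)].\tag{1}$$

*Proof.* Consider a stable profile of $W$, possibly with guests, and let $m$ be its load vector. The *target* of user $y$ is the channel maximizing $g_c^y(m_c+1)$. By stability, $y$ receives at least this maximum. Call $y$ *restless* if it is not on its target.

Suppose we add guests and move some users to their targets. The result is still stable provided that

> $(\dagger)$ every load stays the same or rises by one, and no restless user remains on a channel whose load rose.

Indeed, restless users keep their payoffs, the others receive at least the above maximum, and no deviation pays more than that maximum.

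In particular, one guest can always be inserted. While the channel with the extra unit of load has a restless user, move one such user to its target. Nobody moves twice, so we reach a stable profile with load $m+e_h$ for some $h$. Inserting the members of $W$ one at a time, each on its target, shows that $W$ has a stable profile with no guests.

Choose such a profile with the fewest restless users, and let $m$ be its load. On each channel that has a restless user, select one and draw an arrow to its target. The arrows contain no cycle. Otherwise, moving the selected users around that cycle would preserve the loads and stability, and would leave fewer restless users.

Let $f(c)$ be the end of the arrow path from $c$. Put $M_c=m_c-1$ if an arrow leaves $c$, and $M_c=m_c$ otherwise. Given $r$ and $s$, define
$$T'_c=m_c+[c\in\{f(r),f(s)\}].$$
Then $T'_c=M_c+1$ if an arrow leaves $c$. Otherwise $f(c)=c$, and $T'_c$ equals the left side of (1).

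If $f(r)\ne f(s)$, the arrow paths from $r$ and $s$ are disjoint. Add both guests and move the selected users along both paths. Condition $(\dagger)$ holds and $T=T'$.

If $f(r)=f(s)$, do this for the first guest only, which gives load $T'$. Then insert the second guest as above, which gives $T=T'+e_h$ for some $h$. In both cases (1) follows. ∎

Lemma 3 replaces each clique of a necklace by a labeling of the channels. This leads to an auxiliary problem on a loop.

**Definition 2 (Labeled loop).** There are $n\ge3$ players in cyclic order, each with a finite nonempty set of options. An option $r$ has a left label $\lambda(r)$, a right label $\rho(r)$, and values $V_r(0)\ge V_r(1)\ge V_r(2)$. A player *faces* $(x,y)$ if its left neighbor's option has right label $x$ and its right neighbor's option has left label $y$. Its option $r$ is *content at $(x,y)$* if every other option $s$ of that player satisfies
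$$V_r\big([\lambda(r)=x]+[\rho(r)=y]\big)\ \ge\ V_s\big([\lambda(s)\in\{x,\lambda(r)\}]+[\rho(s)\in\{y,\rho(r)\}]\big).\tag{2}$$

**Lemma 4.** *Every labeled loop has a profile in which each chosen option is content at the pair it faces.*

This lemma is proved in Appendix A.

**Theorem 2.** *Every necklace is $R$-safe for every $R$.*

*Proof.* Apply Lemma 3 to each $W_i$, with guests $v_i$ and $v_{i+1}$, to obtain $M^i$ and $f_i$. Form a labeled loop on $v_1,\dots,v_n$ whose options are the channels. For player $v_i$, put
$$\lambda(r)=f_{i-1}(r),\qquad \rho(r)=f_i(r),\qquad V_r(k)=g_r^{v_i}(M_r^{i-1}+M_r^i+k+1).$$
Take a content profile from Lemma 4. Extend it to each $W_i$ by Lemma 3, with loads $T^i$. All users in the sets $W_i$ are then stable.

Suppose $v_i$ is on $r$. It has $(T_r^{i-1}-1)+(T_r^i-1)$ neighbors on $r$. By the upper bound in (1), its payoff is at least the left side of (2). On a channel $s\ne r$ it has $T_s^{i-1}+T_s^i$ neighbors. By the lower bound in (1), moving to $s$ pays at most the right side of (2). So $v_i$ is stable. ∎

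### C. Existence of NE on a Near-Clique

**Theorem 3.** *Every near-clique is $R$-safe for every $R$.*

*Proof.* Let the graph consist of a clique $Q$ and one more user $z$. Call a member of $Q$ *near* if it is adjacent to $z$, and *far* otherwise.

A *bid* of $y\in Q$ is a pair $(r,k)$ with $1\le k\le |Q|+1$, and it is worth $g_r^y(k)$ to $y$. Suppose each member holds at most one bid, and let $T_r$ be the number of bids held on $r$. A held bid $(r,k)$ is *tight* if $k=T_r$. A pair $(r,k)$ is *closed* to $y$ in either of two cases:

- $k<T_r$;
- $k=T_r$, and either $y$ is near or no near user holds $(r,k)$.

A system of bids is *valid* if every held bid $(r,k)$ has $k\ge T_r$, and every pair that a bidder values above its own bid is closed to it. On each channel $r$ with a tight bid, select a holder $y_r$ of such a bid, choosing a near user if possible. The bid of $y_r$ is closed to $y_r$.

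*A valid system exists in which all of $Q$ bids.* Start with no bids. Let a member without a bid take its best pair $(r,k)$ that is not closed to it. If $r$ had a tight bid, then $y_r$ loses its bid. Otherwise $T_r$ rises by one. In the latter case all bids on $r$, including the new one, have $k$ larger than the old $T_r$.

Loads never fall, and near users only take pairs with $k>T_r$. Hence closed pairs stay closed, and validity is preserved. Each member's successive bids decrease in worth, so the process ends with everyone holding a bid.

*Removing cycles.* Among the valid systems in which everyone bids, fix one of least total worth. From now on, $T$ and "closed" refer to this system. The *next bid* of $y_r$ is its best pair that is not closed to it, and this is worth less than its present bid. Draw an arrow from $r$ to the channel of that next bid.

Suppose the arrows contain a cycle, possibly of length one. Switch all the $y_r$ on it to their next bids. The loads are unchanged and closed pairs stay closed. We obtain a valid system of smaller worth, which is impossible. So every arrow path ends at a channel with no tight bid.

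*Placing $z$.* Let $M_r$ be the number of near users on $r$, reduced by one if a near user holds a tight bid there. Put $z$ on a channel $r$ maximizing $g_r^z(M_r+1)$.

If no near user holds a tight bid on $r$, change nothing. Otherwise, switch the selected users along the arrow path from $r$ to their next bids. If this path ends at $h$, near users see the total loads $T+e_h$, and far users see $T-e_r+e_h$.

In either case each member of $Q$ receives at least the worth of its bid. A deviation by $y$ to channel $c$ pays at most $g_c^y(T_c+1)$. The only exception is that, in the second case, a far user moving to $r$ obtains $g_r^y(T_r)$. None of the corresponding pairs is closed to $y$, so none is worth more than its bid. Thus all of $Q$ is stable.

Finally, $z$ has exactly $M_r$ neighbors on $r$ and at least $M_c$ on every other channel $c$. So $z$ is stable. ∎

Theorems 1–3 and Proposition 1 together give our main existence result.

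**Theorem 4.** *An SCG has an NE if each block $B$ of its graph is a necklace, is a near-clique, or satisfies $|\bigcup_{i\in B}\Sigma_i|\le2$.*

## V. Characterization of Safe Graphs

All our counter-examples use one mechanism. By taking a channel, a user drives one neighbor off it, and a chain of displacements then brings two other neighbors onto it.

**Lemma 5.** *Let $u$ be a node of $H$, and let $S$ be a spanning tree of $H-u$ with root $v$. Suppose each node owns two distinct channels, called its first and second, such that:*

1. *$u$ and $v$ have first channel $0$, and $u$ is the only neighbor of $v$ that owns $0$;*
2. *the neighbors of $u$ that own $0$ are $v$ and exactly two others, $x$ and $y$, both with second channel $0$;*
3. *the first channel of each non-root node of $S$ is its parent's second channel, and no other neighbor of that node owns it.*

*Then $H$ is not $R$-safe when $R$ is at least the number of channels used.*

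*Proof.* Every user receives $1$ on its second channel and $-1$ on channels it does not own. On its first channel it receives $2$ if no neighbor is there, and $0$ otherwise. The one exception is that $u$ still receives $2$ with a single neighbor there.

In an NE everyone uses a channel it owns. If $u$ is on $0$, then $v$ is on its second channel, and by condition 3 so is every node of $S$. Then $x$ and $y$ are on $0$, and $u$ is unstable. If $u$ is not on $0$, then every node of $S$ is on its first channel. Now $v$ is the only neighbor of $u$ on $0$, and $u$ is again unstable. ∎

### A. Triangle-Free Graphs

**Lemma 6.** *A triangle-free theta is not $R$-safe for any $R\ge4$. The graph $K_{2,3}$ and the domino are not $R$-safe for any $R\ge3$.*

*Proof.* Let $u$ be a node of degree three. Let $v$ be its neighbor on a shortest of the three paths, and let $x,y$ be its other neighbors. Deleting $u$ leaves a tree $S$, which we root at $v$. Its leaves $x$ and $y$ have depth at least two, since there is no triangle.

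Give $x$ and $y$ second channel $0$. Give every other node of depth $d$ second channel $1+(d\bmod 3)$. Assign first channels as in conditions 1 and 3 of Lemma 5. Give $u$ a second channel in $\{1,2,3\}$ different from the first channels of $x$ and $y$. Lemma 5 now applies.

In $K_{2,3}$ and the domino, both $x$ and $y$ have depth two. We can then give $u$ second channel $1$, and channel $3$ is not needed. ∎

**Theorem 5.** *For $R\ge4$, a triangle-free graph is $R$-safe if and only if it is a cactus.*

*Proof.* A cactus is safe by Theorem 4. Any other graph has a theta subgraph. Choose one with the fewest nodes. By Lemmas 1 and 6, it suffices to show that this theta is induced.

An extra edge with both ends on one of the three paths would shorten that path. Any other extra edge creates a subdivision of $K_4$. Since there is no triangle, some edge of this $K_4$ is subdivided, and deleting its inner nodes leaves a smaller theta. Both cases contradict minimality. ∎

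### B. Excluded Minors

**Theorem 6.** *For $R\ge4$, the following are equivalent:*

1. *every subgraph of $G$ is $R$-safe;*
2. *every minor of $G$ is $R$-safe;*
3. *$G$ has neither $K_{2,3}$ nor the domino as a minor.*

*Statements 2 and 3 are also equivalent for $R=3$.*

*Proof.* By Lemma 6, statement 2 implies statement 3 for $R\ge3$. A graph that has a minor of maximum degree at most three contains a subdivision of it [11, Section 1.7]. Subdivisions of $K_{2,3}$ and the domino are triangle-free thetas. So statement 1 implies statement 3 for $R\ge4$.

Statement 3 passes to minors and subgraphs. It remains to show that it makes $G$ safe for every $R$. Let $C=c_1\dots c_n$ be a longest cycle in a 2-connected block $H$.

If $C$ misses a node of $H$, there is a path of length at least two that meets $C$ exactly in its two ends. If these ends are consecutive on $C$, we obtain a longer cycle. Otherwise we obtain a subdivided $K_{2,3}$. Hence $C$ contains every node of $H$.

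If $n\le4$, then $H$ is a loop or a near-clique. Let $n\ge5$. There is no subdivided domino, so every chord has the form $c_{i-1}c_{i+1}$. We say that such a chord *skips* $c_i$. If $c_i$ and $c_{i+1}$ were both skipped, there would be a subdivided $K_{2,3}$ branching at $c_{i-1}$ and $c_{i+2}$.

So no two skipped nodes are consecutive, and each has degree two. The remaining nodes, at least three in number, form the loop of a necklace equal to $H$. Theorem 4 completes the proof. ∎

### C. Graphs with a Plain Hole

In the following two configurations, edges that are not mentioned may be present or absent.

A *fork* consists of a *center* $u$ and three disjoint paths avoiding $u$. These are a *stem* from $v$ to $z$, and two *arms*, from $x'$ to $x$ and from $y'$ to $y$. Each path may be a single node. The edges $uv,ux,uy,zx',zy'$ are present, and $vx,vy,x'y'$ are absent.

A *relay* consists of a node $u$ and two disjoint paths avoiding $u$, from $v$ to $x$ and from $v'$ to $y$. The five named nodes are distinct. The edges among them are exactly $uv,ux,uy,xv'$ and possibly $xy$.

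**Lemma 7.** *A graph containing a fork or a relay is not $R$-safe for any $R\ge12$.*

*Proof.* Shorten each path to an induced path with the same ends. By Lemma 1, we may delete all other nodes except $u$. Join the paths into a tree $S$ rooted at $v$, using $zx',zy'$ in a fork and $xv'$ in a relay.

Color the edges of each path cyclically with three channels reserved for that path. In a fork, color $zx'$ and $zy'$ with one further channel. In a relay, color $xv'$ with $0$.

A non-root node's first channel is the color of the edge to its parent. A node's second channel is the color of the edges to its children, or $0$ if it has none. Give $u$ and $v$ first channel $0$, and give $u$ a new second channel. At most twelve channels are used. Since the paths are induced and the required edges are absent, the conditions of Lemma 5 hold. ∎

**Theorem 7.** *Let $R\ge12$.*

1. *A 2-connected graph with a plain hole is $R$-safe if and only if it is a necklace.*
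2. *A diamond-free graph is $R$-safe if and only if each block is complete or a necklace.*

*Proof.* Sufficiency follows from Theorem 4. For necessity in part 1, let $H$ be 2-connected and $R$-safe, with a plain hole $C$. By Lemma 7, $H$ has no fork and no relay.

*Step 1: no outside node $w$ has two nonadjacent neighbors on $C$.* Suppose first that $w$ has exactly two neighbors $s,t$ on $C$, and that they are nonadjacent. Then there is a fork with center $s$, stem $w,t$, and the two components of $C-\{s,t\}$ as arms.

Suppose next that $w$ has at least three neighbors on $C$. They induce neither a three-node path nor a four-cycle, so one of them, $v$, is nonadjacent to two others, $x$ and $y$. Take center $w$ and the one-node stem $v$. As arms, take the disjoint segments of the path $C-v$ running from its ends to $x$ and $y$. This is a fork.

*Step 2: no outside node $w$ has exactly one neighbor $s$ on $C$.* Otherwise, since $H-s$ is connected, there is a path $P$ outside $C$ from $w$ to a node $p$ with a neighbor $t\in C-s$.

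If $t$ can be chosen nonadjacent to $s$, take center $s$, the stem $P$ followed by $t$, and the components of $C-\{s,t\}$ as arms.

If not, $t$ is adjacent to $s$, and $p$ is nonadjacent to the other neighbor $t'$ of $t$ on $C$. Take center $s$ and the one-node stem $t$. The arms are $P$, starting at $p$, and $C-\{s,t\}$, starting at $t'$. Either case gives a fork.

Thus every outside node with a neighbor on $C$ is adjacent, on $C$, to exactly the two ends of one edge $e$. Let $W_e$ be the set of these nodes. Given $e$, we number $C=c_1\dots c_n$ so that $e=c_nc_1$.

*Step 3: each $W_e$ is a clique.* Two nonadjacent members would be the one-node arms of a fork with center $c_1$ and stem $c_2\dots c_n$.

*Step 4: no path outside $C$ joins $w'\in W_{e'}$ to $w\in W_e$ with $e'\ne e$.* Reversing the numbering if necessary, we have $e'=c_{j-1}c_j$ with $2\le j\le n-1$. Such a path and $c_{j+1}\dots c_n$ would be the arms of a fork with center $c_1$ and stem $c_2\dots c_j$.

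*Step 5: every outside node has a neighbor on $C$.* Otherwise some node $v$ with no neighbor on $C$ is adjacent to some $u\in W_e$. Take a shortest path from $v$ to $C$ in $H-u$. By Step 4, its last node outside $C$ lies in $W_e$, so we may let it end at $c_1$. This path, the path $c_2\dots c_n$ and the node $u$ form a relay.

Steps 1–5 show that $H$ is a necklace, which proves part 1.

For part 2, all blocks are safe by Lemma 1, and every hole of a diamond-free graph is plain. It suffices to find a hole in any block $H$ that is not complete. Such a block is 2-connected and has an induced path $p,w,q$. Take a shortest path from $p$ to $q$ in $H-w$. Its first three nodes cannot all be adjacent to $w$, as they would form a diamond with $w$. So two successive neighbors of $w$ on this path are at distance at least two along it. Together with $w$, the segment between them is a hole. ∎

## VI. Discussion

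Theorem 1 permits networks to be built from modules. Two networks that each guarantee an NE can be joined at a common user, whatever the payoffs and the number of channels. Theorem 2 covers a ring of at least three cells of any size, in which users interfere exactly when they share a cell and consecutive cells share one user. Theorem 6 suits a designer who knows which pairs of users might interfere, but not which pairs actually do.

The classification is incomplete. For $R\ge12$, the undecided blocks are those that have no plain hole, fork or relay and are neither necklaces nor near-cliques. Examples are the wheel with four rim nodes, and a hole with one node replaced by two adjacent copies. We have not optimized the constant twelve, and we do not know whether Theorem 5 holds for $R=3$. Our positive results assert that an NE exists. They do not assert that selfish updates reach it.

## VII. Conclusion

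Whether an interference graph guarantees an NE is decided by its blocks. Necklaces and near-cliques give this guarantee for any number of channels. With at least four channels, we determined the safe triangle-free graphs and the graphs all of whose subgraphs are safe. With at least twelve, we determined the safe diamond-free graphs.

## Appendix

### A. Proof of Lemma 4

We may assume that the values of each player are distinct. Let $*$ be a label that no option has. At $(x,y)$, an option $r$ *collides on the left* if $\lambda(r)=x$, and *on the right* if $\rho(r)=y$. For the player under discussion, let $\beta(x,y)$ be the option maximizing $V_r([\lambda(r)=x]+[\rho(r)=y])$.

The following facts and their mirror images are immediate from (2).

- (F1) $\beta(x,y)$ is content at $(x,y)$.
- (F2) If $r$ is content at $(\lambda(r),y)$, it is content at $(x,y)$ for every $x$.
- (F3) If $r$ is content at $(*,y)$, it is content at $(x,y)$ for every $x\ne\lambda(r)$.

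Assume, for a contradiction, that no content profile exists.

*Step 1: paths.* We claim that consecutive players $1,\dots,k$ can all be made content for any fixed labels at the two ends of the path. For $k=1$ this is (F1).

For $k>1$, make players $1,\dots,k-1$ content with $*$ at the right end. Let player $k$ choose its option $t$ by $\beta$. If $t$ does not collide on the left, we are done by (F3). Otherwise, by (F2), $t$ is content whatever player $k-1$ does. We then apply the induction hypothesis again, with $\lambda(t)$ at the right end.

*Step 2: firm options.* Call $r$ *firm* if every other option $s$ of the same player satisfies
$$V_r(1)\ge V_s\big([\lambda(s)=\lambda(r)]+[\rho(s)=\rho(r)]\big).$$
A firm option is content whenever it has at most one collision.

Suppose a player has a firm option. Fix that option and make the other players content by Step 1. The option must then collide on both sides. By (F2), both neighbors remain content whatever this player does. Letting it choose by $\beta$ gives a content profile, a contradiction.

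So no option is firm. It follows that $\beta(x,*)$ and $\beta(*,y)$ never collide, and that $\beta(x,y)$ never collides on both sides, since in each case the option would be firm.

*Step 3: sweeping around the loop.* For player $i$, let $a_i=\beta(*,*)$ and $b_i=\beta(\lambda(a_i),*)$. Then $\lambda(b_i)\ne\lambda(a_i)$, and $\beta(x,*)=a_i$ whenever $x\ne\lambda(a_i)$. Define
$$\varphi_i:\{a_i,b_i\}\to\{a_{i+1},b_{i+1}\},\qquad \varphi_i(r)=\beta(\rho(r),*).$$
A fixed point of the composition around the loop would give a content profile, by (F1) and (F3). So the composition exchanges the two options, and every $\varphi_i$ is a bijection. Therefore exactly one of $\rho(a_i),\rho(b_i)$ equals $\lambda(a_{i+1})$. In particular, $b_i$ differs from $a_i$ in both labels.

By the mirror argument, $b_i'=\beta(*,\rho(a_i))$ also differs from $a_i$ in both labels, and $\psi_i(s)=\beta(*,\lambda(s))$ is a bijection from $\{a_{i+1},b'_{i+1}\}$ to $\{a_i,b'_i\}$.

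Neither $b_i$ nor $b_i'$ collides at $(\lambda(a_i),*)$ or at $(*,\rho(a_i))$. Hence $V_{b_i}(0)=V_{b_i'}(0)$, so $b_i=b_i'$. Both $\varphi_i$ and $\psi_i$ pair $a_{i+1}$ with the unique member of $\{a_i,b_i\}$ whose right label is not $\lambda(a_{i+1})$. Thus $\psi_i=\varphi_i^{-1}$.

Following these bijections gives a sequence $(r_k)_{k\in\mathbb Z}$ of period $2n$. Here $r_k$ and $r_{k+n}$ are the two options $a,b$ of player $k \bmod n$, in some order. They satisfy
$$r_k=\beta(\rho(r_{k-1}),*)=\beta(*,\lambda(r_{k+1}))=\beta(\lambda(r_{k+n}),*).\tag{3}$$
Consecutive terms of the sequence do not collide.

*Step 4: closing the loop.* Put $x_k=\rho(r_{k+n-1})$ and $y_k=\lambda(r_{k+1})$, and let $t_k=\beta(x_k,y_k)$ for player $k \bmod n$. If $t_k$ had no collision, the profile $t_k,r_{k+1},\dots,r_{k+n-1}$ would be content by (3), (F1) and (F3). For $r_{k+1}$ this uses the second expression in (3), together with $n\ge3$. So $t_k$ has exactly one collision at $(x_k,y_k)$.

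We have $x_{k+n}\ne x_k$ and $y_{k+n}\ne y_k$. Hence $t_k$ has at most one collision at $(x_{k+n},y_{k+n})$, which gives $V_{t_{k+n}}(1)\ge V_{t_k}(1)$. The reverse inequality holds for the same reason. Thus $t_{k+n}=t_k$, and this option collides on opposite sides at the indices $k$ and $k+n$.

By periodicity, there is an index $k$ at which the collision is on the right, while at $k+1$ it is on the left. At index $k+1+n$ it is then on the right, so
$$\rho(t_{k+1})=\lambda(r_{k+2+n}).\tag{4}$$
Consider the profile
$$t_k,\ t_{k+1},\ r_{k+2},\ \dots,\ r_{k+n-1}.$$
The option $t_k$ still faces $x_k$ on its left, and $t_{k+1}$ still faces $y_{k+1}$ on its right. Both are content by (F2).

By (3) and (4), each remaining option equals $\beta(x,*)$ for the label $x$ on its left. None of them collides on the right. For the last one, this holds because $t_k$ does not collide on the left. So they are content by (F3). The whole profile is content, which is the required contradiction. ∎

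### B. Counter-Example to the FIP on One Edge

Take two adjacent users and three channels $a,b,p$. Both users always receive $1$ on $p$. User 1 always receives $2$ on $a$. On $b$ it receives $3$ when alone and $0$ otherwise. User 2 has the same payoffs with $a$ and $b$ exchanged. Each move in
$$(p,a)\to(a,a)\to(a,p)\to(b,p)\to(b,b)\to(p,b)\to(p,a)$$
is a strict improvement. The construction in Lemma 1 transfers this cycle to any graph with an edge.
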